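# MINIMAX ESTIMATION OF EXPECTED MAXIMUM PRODUCTION FRONTIERS FROM NOISY BOUNDED OUTPUTS

Claude

*Autonomous unpublished manuscript*

This paper determines how accurately the unconditional expected maximum production frontier of order $m\ge2$ can be estimated when outputs carry independent additive noise. The true outputs lie in a known interval $[0,B]$ and their distribution is otherwise unrestricted. Accuracy is measured by the worst-case mean absolute error at a fixed input level. Let $k_n=\log n/\log\log n$. Under Gaussian noise of known variance, the minimax risk is asymptotic to $(B/4)D(\log m/k_n)$ whenever $m\to\infty$, where $D$ is given by an elliptic integral. Uniformly consistent estimation is possible exactly when $\log m=o(k_n)$. When the variance is only known to lie in a compact interval, this range is unchanged, the rate becomes its square root, and we find the exact constant throughout the range, fixed $m$ included. Both Gaussian bounds are attained by estimators that are monotone in the inputs. Under Laplace noise of known scale, the minimax risk has order $\min\{1,(m^2/n)^{1/3}\}$.

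## 1. INTRODUCTION

Efficiency analysis compares the output $Y$ of a firm using inputs $X\in\mathbb R_+^p$ with the largest output $\varphi(X)$ that these inputs allow. Envelopment estimators of the frontier $\varphi$ are determined by a few extreme firms. Cazals, Florens, and Simar (2002) therefore proposed a partial frontier, the expected best output among $m$ firms using inputs at most $x$. Daouia, Florens, and Simar (2021) removed the conditioning from this definition and studied

$$\varphi_m(x)=\mathbb E\Big[\max_{1\le i\le m}Y_i\mathbb 1(X_i\le x)\Big].\tag{1}$$

Their estimator is monotone in $x$ and is $\sqrt n$-consistent for fixed $m$. To recover the full frontier, they let the trimming level $m$ grow at least like a power of $n$. They close by asking what can be done when the errors are composite, as in the stochastic frontier model of Aigner, Lovell, and Schmidt (1977). We answer the part of this question that concerns $\varphi_m$, for bounded outputs and Gaussian or Laplace noise.

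The closest work in frontier analysis is Daouia, Florens, and Simar (2020), who estimate expected maximum frontiers under Gaussian noise by Tikhonov regularization. The full boundary has been studied under conditions on the distribution near the boundary by Goldenshluger and Tsybakov (2004), Kneip, Simar, and Van Keilegom (2015), and Brunel, Klusowski, and Yang (2021). Quantiles of a fixed level are treated under smoothness assumptions by Hall and Lahiri (2008) and Dattner, Reiß, and Trabs (2016). We know of no earlier minimax lower bound for (1) under noise.

The closest statistical results concern bounded Gaussian mixtures. Write $k_n=\log n/\log\log n$. Wu and Yang (2020) show that the mixing distribution can be estimated at the optimal rate $1/k_n$ in the 1-Wasserstein distance when the variance is known. Applied to (1), this gives the upper bound $O(m/k_n)$, which is informative only for $m=o(k_n)$. Cai and Low (2011), following Lepski, Nemirovski, and Spokoiny (1999), find the exact risk for the mean absolute value of bounded normal means. That functional is linear in the mixing distribution and does not change with $n$. We take from these papers the reduction of Gaussian deconvolution to moment matching, and then solve the moment problem for the nonlinear functional (1) as its order grows.

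The true dependence on $m$ is logarithmic. If $m\to\infty$ and $\log m=o(k_n)$, the minimax risk under Gaussian noise is asymptotic to

$$\frac{B}{2\pi}\,\frac{\log m}{k_n}\quad\text{(variance known)},\qquad\quad \frac B4\sqrt{\frac{\log m}{k_n}}\quad\text{(variance unknown)}.$$

For known variance we also obtain the whole transition, on the scale $\log m\asymp k_n$, from consistency to the risk $B/2$ of ignoring the data. Every trimming level that grows like a power of $n$ lies beyond this transition. Laplace noise is much less damaging, but it already rules out uniform $\sqrt n$-consistency at $m=2$.

Section 2 gives the model, the estimator and the main results. Section 3 draws the consequences for the trimming level, and Section 4 concludes. The proofs are in the Appendix.

## 2. PARTIAL FRONTIERS WITH COMPOSITE ERRORS

### 2.1. The Model

We observe $n$ independent copies $(X_i,Z_i)$ of $(X,Z)$, where

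$$Z=Y+\sigma V=\varphi(X)-U+\sigma V,\qquad 0\le Y\le B.\tag{2}$$

Here $U\ge0$ is the inefficiency, the noise $V$ is independent of $(X,Y)$, and $B$ is known. Fix an input distribution and an input level $x$ with $q=\mathbb P(X\le x)>0$. Let $\mathcal P$ be the class of all laws of $(X,Y)$ with this input distribution and with $0\le Y\le B$. Given a set $\Sigma$ of possible noise scales, the minimax risk is

$$\inf_{T_n}\ \sup_{P\in\mathcal P,\ \sigma\in\Sigma}\ \mathbb E\,|T_n-\varphi_m(x)|,$$

where the infimum is over all estimators. We denote it by

- $R_n(m)$ when $V$ is standard normal and $\sigma>0$ is known;
- $R_n^*(m)$ when $V$ is standard normal and $\Sigma=[\sigma_0,\sigma_1]$, with $0<\sigma_0<\sigma_1$;
- $R_n^L(m)$ when $V$ has density $e^{-|v|}/2$ and $\sigma>0$ is known.

Throughout, $m=m_n\ge2$ is an arbitrary sequence of integers and

$$\lambda_n=\frac{\log m_n}{k_n}.$$

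We write $a_n\sim b_n$ if the ratio tends to one, and $a_n\asymp b_n$ if it stays bounded away from zero and infinity. Constants may depend on $B$, $p$, $q$ and $\Sigma$.

Without noise the problem is easy on this class. For $m\le n$, the $U$-statistic associated with (1) has variance at most $mB^2/(4n)$, so every level $m=o(n)$ is estimated consistently.

### 2.2. A Monotone Estimator

Let $V$ be standard normal, and put $k=\lfloor k_n\rfloor$ and $\epsilon_n=n^{-1/2}(\log\log n)^{k/4}$. For $u\in\mathbb R_+^p$ and $0\le j\le k$, define

$$\widehat M_j(u)=\frac1n\sum_{i=1}^n\Big(\frac{2Z_i/B-1}{\sqrt k}\Big)^j\,\mathbb 1(X_i\le u).$$

Let $M_j(u;Q,\sigma')$ be the expectation of this statistic when $(X,Y)$ has law $Q$ and the noise scale is $\sigma'$. Let $\mathcal C_n$ be the set of pairs $(Q,\sigma')$, with $Q$ any law on $\mathbb R_+^p\times[0,B]$ and $\sigma'\in\Sigma$, such that

$$\sup_u\ \max_{0\le j\le k}\big|\widehat M_j(u)-M_j(u;Q,\sigma')\big|\le\epsilon_n .$$

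Write $\varphi_m(u;Q)$ for the frontier (1) under $Q$. Our estimator is

$$\check\varphi_m(u)=\tfrac12\Big\{\inf_{\mathcal C_n}\varphi_m(u;Q)+\sup_{\mathcal C_n}\varphi_m(u;Q)\Big\},\tag{3}$$

with the value $B/2$ if $\mathcal C_n$ is empty. Optimizing a functional over a confidence set of mixing laws is a familiar device; see Ignatiadis and Wager (2022). The estimator does not use the input distribution, and one set $\mathcal C_n$ serves for all $u$ and $m$.

**PROPOSITION 1.** *The function $\check\varphi_m(u)$ is nondecreasing in $u$ and in $m$. Under Gaussian noise, for every $A>0$, the true pair $(P,\sigma)$ belongs to $\mathcal C_n$ with probability $1-O(e^{-Ak})$, uniformly over $\mathcal P\times\Sigma$.*

In particular, the infimum and supremum in (3) form a confidence band that is simultaneous in $u$ and $m$.

### 2.3. Gaussian Noise with Known Variance

For $-1<a<b<1$ and $\lambda>0$, define

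$$\Lambda(a,b)=\int_a^b\sqrt{\frac{b-t}{(t-a)(1-t^2)}}\;dt,\qquad D(\lambda)=\sup\{b-a:\ \Lambda(a,b)\le\lambda\}.\tag{4}$$

**PROPOSITION 2.** *The function $D$ is continuous and nondecreasing. It satisfies $D(\lambda)<2$ and*

$$\frac{2\lambda}{\sqrt{\pi^2+\lambda^2}}\le D(\lambda)\le\frac{2\lambda}{\pi}.$$

**THEOREM 1.** *Let the noise be Gaussian with known variance.*

(i) *For every sequence $m_n\ge2$, $\;R_n(m_n)\asymp\min(1,\lambda_n)$.*

(ii) *If $m_n\to\infty$, at any speed, then*

$$R_n(m_n)\sim\frac B4\,D(\lambda_n).$$

*The maximal risk of $\check\varphi_{m_n}(x)$ satisfies the same relations.*

By Proposition 2, the risk in (ii) is asymptotic to $B\lambda_n/(2\pi)$ when $\lambda_n\to0$, and it tends to $B/2$ when $\lambda_n\to\infty$. The formula does not involve $\sigma$, $p$ or $q$. For bounded $m_n$, the upper bound in (i) also follows from Wu and Yang (2020).

The integral (4) has a direct meaning. Rescale the outputs to $[-1,1]$. The data reveal about $k_n$ moments, and $\varphi_m$ behaves like a quantile at tail probability $1/m$. Two laws with these moments in common can have such quantiles near $a$ and near $b$ when $\log m$ exceeds about $k_n\Lambda(a,b)$, and they cannot when it is smaller.

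### 2.4. Gaussian Noise with Unknown Variance

Let $e_j$ be the expected maximum of $j$ independent standard normal variables, with $e_0=0$. Put $\bar e_m=\mathbb E\,e_N$, where $N$ is binomial with parameters $m$ and $q$. Then $\bar e_m>0$ for $m\ge2$, and $\bar e_m\sim\sqrt{2\log m}$ as $m\to\infty$.

**THEOREM 2.** *Let the noise be Gaussian with $\sigma\in[\sigma_0,\sigma_1]$.*

(i) *For every sequence $m_n\ge2$, $\;R^*_n(m_n)\asymp\min(1,\sqrt{\lambda_n})$.*

(ii) *If $\lambda_n\to0$, and in particular if $m_n$ is fixed, then*

$$R_n^*(m_n)\sim\frac{B\,\bar e_{m_n}}{4\sqrt{2k_n}}.$$

*The maximal risk of $\check\varphi_{m_n}(x)$ satisfies the same relations.*

The additional error arises because nearly Gaussian variation between firms can be mistaken for noise. The constant comes from a sharp bound on the Gaussian variance that a bounded variable can imitate (Lemma A.7).

### 2.5. Laplace Noise

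Horrace and Parmeter (2018) use Laplace noise in a parametric stochastic frontier model. In our nonparametric setting it leads to a polynomial rate.

**THEOREM 3.** *Let the noise be Laplace with known scale. For every sequence $m_n\ge2$,*

$$R_n^L(m_n)\asymp\min\big\{1,\,(m_n^2/n)^{1/3}\big\}.$$

The estimator is constructed in the proof. It differs from (3), and we do not claim that it is monotone.

## 3. CONSEQUENCES FOR THE TRIMMING LEVEL

**COROLLARY 1.** *A uniformly consistent estimator of $\varphi_{m_n}(x)$ on $\mathcal P$ exists under Gaussian noise, in either of the two cases above, if and only if $m_n=n^{o(1/\log\log n)}$. Under Laplace noise of known scale, it exists if and only if $m_n=o(\sqrt n)$.*

If $m_n\ge n^{\kappa}$ for some $\kappa>0$, then $\lambda_n\to\infty$. Under Gaussian noise of any fixed variance, however small, the constant $B/2$ is then asymptotically minimax.

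Our lower bounds use outputs that are independent of the inputs, but qualitative regularity of the technology would not remove them. Take any output $Y$ used in the proofs, and let $Y'$ be $Y$ replaced by $B$ with probability $\eta<1/2$. Let $U'$ be an independent uniform variable on $[0,1]$, and let $g:\mathbb R_+^p\to[0,1]$ be smooth and strictly increasing. The output

$$(1-2\eta)Y'+\eta B\{g(X)+U'\}$$

has a smooth, strictly increasing frontier and a conditional density that jumps there. For fixed $n$ and $m$, as $\eta\to0$, its partial frontier converges to the original one and the law of the sample converges in total variation. All our lower bounds therefore hold for such models as well. Smoothness or tail conditions with fixed constants define smaller classes, on which faster rates may be possible.

## 4. CONCLUSION

For bounded outputs and three noise models, we have found the order of the minimax risk of the expected maximum frontier at every trimming level $m\ge2$. Under Gaussian noise we have also found the exact constant when the variance is known and $m\to\infty$, and when the variance is unknown and consistent estimation is possible. In these cases monotonicity in the inputs costs nothing asymptotically. The constants in the remaining cases are open. Since $k_n$ grows very slowly, the Gaussian formulas should be read as limits on attainable accuracy and not as finite-sample approximations.

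## Appendix: Proofs

Until the proof of Theorem 3, the noise is Gaussian and we work with $W=2Y/B-1\in[-1,1]$, whose noise scale is $s=2\sigma/B$. We write $\mathcal N_\tau$ for the centered normal law with variance $\tau^2$, $\delta_t$ for the unit mass at $t$, and $\bar F$ for the survival function of $F$. Put

$$h(t)=1-(1-qt)^m,\qquad \Delta_m(F,G)=\int_{\mathbb R}\{h(\bar F(w))-h(\bar G(w))\}\,dw .$$

On $[0,1]$, the function $h$ is increasing, concave and $m$-Lipschitz, with $h(0)=0$ and $h\le1$. If two members of $\mathcal P$ give $W$ the laws $F$ and $G$ conditionally on $X\le x$, their values of $\varphi_m(x)$ differ by $(B/2)\Delta_m(F,G)$.

Let $T_j(F)$ be the expected maximum of $j$ draws from $F$, with $T_0=0$. Since $h(t)=\mathbb E\{1-(1-t)^N\}$,

$$\Delta_m(F,G)=\mathbb E\{T_N(F)-T_N(G)\}.\tag{A.1}$$

For $j\ge1$ and laws with finite means, Jensen's inequality and subadditivity of the maximum give

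$$T_j(F)+T_1(H)\le T_j(F*H)\le T_j(F)+T_j(H).\tag{A.2}$$

A sequence is *negligible* if it is $O(e^{-Ak})$ for every $A$. Two sequences of laws are *matched* if the largest difference between their first $k$ moments is negligible. The *size* of a polynomial is the sum of the absolute values of its coefficients. Thus polynomials of degree at most $k$ and size at most $C^k$ have the same integrals under matched laws, up to a negligible error. This covers polynomials of degree at most $k$ that are uniformly bounded on $[-1,1]$, because their Chebyshev coefficients are bounded and the $j$th Chebyshev polynomial has size at most $(1+\sqrt2)^j$.

**Proof of Proposition 1.** Each $\varphi_m(u;Q)$ is nondecreasing in $u$ and $m$, and $\mathcal C_n$ depends on neither. This gives monotonicity. The constraint defining $\mathcal C_n$ can be restricted to rational $u$ and is jointly Borel, so (3) is universally measurable.

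Lower orthants form a Vapnik–Chervonenkis class. Hence, for any square-integrable $f$, the expected supremum over $u$ of the absolute error of the sample mean of $f\,\mathbb 1(X\le u)$ is at most $C_pn^{-1/2}\|f\|_2$ (van der Vaart and Wellner, 1996, Thms. 2.6.7 and 2.14.1). Since $\|W+sV\|_{2j}\le1+s\sqrt{2j}$, this bound is at most $C^kn^{-1/2}$ for each $\widehat M_j$. By Markov's inequality, the true pair is excluded with probability at most $(k+1)C^k(\log\log n)^{-k/4}$, which is negligible. ∎

**Proof of Proposition 2.** With $\ell=b-a$,

$$\Lambda(a,b)=\ell\int_0^1\sqrt{\frac{1-t}{t}}\;\{1-(a+\ell t)^2\}^{-1/2}\,dt .$$

The integral of $\sqrt{(1-t)/t}$ is $\pi/2$, so

$$\Lambda(a,b)\ge\frac{\pi\ell}2,\qquad \Lambda(-\ell/2,\ell/2)\le\frac{\pi\ell}{2\sqrt{1-\ell^2/4}}.\tag{A.3}$$

These give the two bounds on $D$. The formula also shows that $\Lambda(ra,rb)\le r\Lambda(a,b)$ for $0<r\le1$. Hence $rD(\lambda)\le D(r\lambda)\le D(\lambda)$, which gives continuity. Finally, Fatou's lemma shows that $\Lambda(a,b)\to\infty$ as $(a,b)\to(-1,1)$, so $D(\lambda)<2$. ∎

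The next two lemmas reduce the statistical problem to bounds on $\Delta_m$.

**LEMMA A.1.** *Suppose that $\log m=O(k)$. There is a negligible sequence $\eta_n$ such that the maximal risk of $\check\varphi_m(x)$ is at most*

$$\tfrac B4\sup|\Delta_m(F,G)|+\eta_n .$$

*The supremum is over laws $F,G$ on $[-1,1]$ for which the first $k$ moments of $F*\mathcal N_\tau$ and $G$ differ by at most $\eta_n$, for some $\tau\ge0$. If $\sigma$ is known, only $\tau=0$ occurs.*

**Proof.** By Proposition 1 we may assume that the true pair lies in $\mathcal C_n$. The error is then at most half the range of $\varphi_m(x;Q)$ over $\mathcal C_n$.

Take two members of $\mathcal C_n$ with rescaled noise scales $s'\ge s''$, and put $\tau^2=s'^2-s''^2$. Let $q',q''$ be their probabilities of $\{X\le x\}$, and let $F,G$ be their conditional laws of $W$. Their values of $M_j(x)$ differ by at most $2\epsilon_n$. The case $j=0$ shows that $q'$ and $q''$ are within $2\epsilon_n$ of $q$.

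The polynomial $H_j(z)=\mathbb E(z+\mathrm is''V)^j$ satisfies $\mathbb EH_j(w+s''V)=w^j$. Expand it in powers of $z/\sqrt k$ and use $\mathbb E|V|^i\le k^{i/2}$ for $i\le k$. For $j\le k$, this gives

$$\Big|q'\!\int w^j\,d(F*\mathcal N_\tau)-q''\!\int w^j\,dG\Big|\le2\epsilon_nk^{k/2}(1+s'')^k .$$

Since $(\log n)^k\le n$, we have $\epsilon_nk^{k/2}\le(\log\log n)^{-k/4}$, so the right side is negligible. The moments of $G$ are bounded by one and $q>0$, so $F*\mathcal N_\tau$ and $G$ are matched. Replacing $q'$ and $q''$ by $q$ changes each frontier by at most $2Bm\epsilon_n$, which is also negligible. ∎

**LEMMA A.2.** *Fix $\varepsilon>0$ and let $K\ge(1+\varepsilon)k_n$. Let $G$ be a law on $[-1,1]$. Let $H$ be either a law on $[-1,1]$ or $\mathcal N_\tau$ with $\tau^2\le1/K$. If $G$ and $H$ have the same first $K$ moments, the total variation distance between $n$-samples from $G*\mathcal N_s$ and $H*\mathcal N_s$ tends to zero.*

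**Proof.** We use the standard Hermite calculation (Cai and Low, 2011; Wu and Yang, 2020). Subtract the common mean and divide by $s$. Let $g_j,h_j$ be the resulting moments and let $\phi$ be the standard normal density. By Jensen's inequality, the mixture density arising from $G$ is at least $e^{-1/(2s^2)}\phi$. The two densities differ by $\phi\sum_j(h_j-g_j)He_j/j!$, where $He_j$ are the monic Hermite polynomials. Therefore

$$\chi^2\le e^{1/(2s^2)}\sum_{j>K}\frac{(h_j-g_j)^2}{j!}.$$

The moments of a bounded law are at most $(2/s)^j$ in absolute value, and in the normal case $h_j^2\le(\tau/s)^{2j}j!$. The sum is thus at most $(C/K)^K\le n^{-1-\varepsilon+o(1)}$, and $n\chi^2\to0$. ∎

We combine this with Le Cam's bound. If two models have targets $\theta_0,\theta_1$ and their samples are at total variation distance $\mathrm{TV}$, every estimator has maximal risk at least

$$\tfrac12|\theta_1-\theta_0|(1-\mathrm{TV}).\tag{A.4}$$

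For $\lambda_n\to0$, the upper bound needs a band-limited law whose expected maximum is close to its mean. We build one from the classical integral representation of a Coulomb wave function.

**LEMMA A.3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For each $m\ge2$, some law $H$ has a characteristic function vanishing outside $[-1,1]$, a first absolute moment at most $C_\varepsilon\log m$, and*

$$T_m(H)-T_1(H)\le\frac{2(1+\varepsilon)}\pi\log m+C_\varepsilon .$$

**Proof.** Choose an integer $r\ge1$ and $\alpha\in(0,\pi)$ with $\{1+1/(4r)\}/\alpha\le(1+\varepsilon)/\pi$. Put $\gamma=\log m/(2\alpha)$ and

$$g(z)=(1-z^2)^r\exp\Big(\mathrm i\gamma\log\frac{1+z}{1-z}\Big),\qquad f(t)=\int_{-1}^1g(z)e^{\mathrm izt}\,dz .$$

Let $\zeta$ have density $|f|^2/(2\pi\int_{-1}^1|g|^2)$. The normalization does not depend on $\gamma$, and the characteristic function of $\zeta$ vanishes outside $[-2,2]$. Extended by zero outside $[-1,1]$, the function $g$ is Lipschitz on $\mathbb R$. Parseval's identity therefore gives $\mathbb E\zeta^2<\infty$ and

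$$\mathbb E\zeta=\frac{\int\mathrm i g'\bar g}{\int|g|^2}=-2\gamma\,\frac{\int_{-1}^1(1-z^2)^{2r-1}dz}{\int_{-1}^1(1-z^2)^{2r}dz}=-2\gamma\Big(1+\frac1{4r}\Big).$$

The formula for $g$ is holomorphic in the upper half-plane and tends to zero at $\pm1$. Move the path defining $f$ to the circular arc from $-1$ to $1$ on which $\arg\{(1+z)/(1-z)\}=\alpha$. On this arc $|g(z)|=e^{-\gamma\alpha}|1-z^2|^r$. Both $|1-z^2|$ and $\operatorname{Im}z$ are comparable to the distance along the arc to the nearer endpoint. Hence

$$|f(t)|\le C_\varepsilon e^{-\gamma\alpha}(1+t)^{-r-1},\qquad t\ge0 .$$

It follows that $\mathbb E\zeta_+\le C_\varepsilon e^{-2\gamma\alpha}=C_\varepsilon/m$. The expected maximum of $m$ copies of $\zeta$ is at most $m\,\mathbb E\zeta_+\le C_\varepsilon$, and $\mathbb E|\zeta|=2\mathbb E\zeta_+-\mathbb E\zeta$. Take for $H$ the law of $2\zeta$. ∎

**LEMMA A.4.** *Let $\lambda_n\to0$, and let $F,G$ be laws on $[-1,1]$.*

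(i) *If $F$ and $G$ are matched and $m\to\infty$, then $|\Delta_m(F,G)|\le\{2/\pi+o(1)\}\lambda_n$.*

(ii) *If $F*\mathcal N_\tau$ and $G$ are matched and $\tau^2\le1/k$, then $\Delta_m(F*\mathcal N_\tau,G)=O(\lambda_n)$.*

**Proof.** Fix $\varepsilon\in(0,1)$. In case (i) put $F_1=F$ and $\Omega=(1-\varepsilon)k$. In case (ii) put $F_1=F*\mathcal N_\tau$ and $\Omega=k/20$. We first show that, for some $c>0$,

$$\Big|\int w^je^{\mathrm itw}\,d(F_1-G)\Big|\le Ce^{-ck},\qquad |t|\le\Omega,\quad j=1,2.\tag{A.5}$$

In case (i), choose $r>0$ with $(1-\varepsilon)\sinh r<r$. Inside the ellipse with foci $\pm1$ and semiaxes $\cosh r$ and $\sinh r$, we have $|e^{\mathrm itw}|\le e^{\Omega\sinh r}$. By Bernstein's bound (Trefethen, 2013, Thm. 8.2), the Chebyshev series of $e^{\mathrm itw}$ truncated at degree $k-2$ has error at most $2e^{\Omega\sinh r-(k-2)r}/(e^r-1)$ on $[-1,1]$. This proves (A.5).

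In case (ii), use the Taylor polynomial of degree $k-3$, whose size is at most $e^\Omega$. The absolute moments of $F_1$ and $G$ up to order $k$ are at most $2^k$. The remainder thus contributes at most $2^{k+1}\Omega^{k-2}/(k-2)!$, which is exponentially small.

The Fourier transform $\psi$ of $\bar F_1-\bar G$ is the difference of the two characteristic functions divided by $\mathrm it$. So (A.5) gives $|\psi|+|\psi'|\le Ce^{-ck}$ on $[-\Omega,\Omega]$. Let $H_\Omega$ be the law in Lemma A.3 scaled by $1/\Omega$, and put $d=(\bar F_1-\bar G)*H_\Omega$. Its Fourier transform $\hat d$ vanishes outside $[-\Omega,\Omega]$. The characteristic function of $H_\Omega$ has derivative $O(\log m/\Omega)=O(1)$. By Cauchy–Schwarz with the weight $1+w^2$ and Plancherel's identity,

$$\|d\|_1\le\|\hat d\|_2+\|\hat d'\|_2\le C\sqrt k\,e^{-ck}.$$

Now (A.1) and (A.2) give

$$|\Delta_m(F_1,G)|\le|\Delta_m(F_1*H_\Omega,G*H_\Omega)|+\frac{T_m(H)-T_1(H)}\Omega .$$

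The first term is at most $m\|d\|_1=o(1/k)$, because $\log m=o(k)$. Lemma A.3 bounds the second. This proves (ii), and (i) follows on letting $\varepsilon\to0$. ∎

We next introduce a logarithmic potential on two intervals. Potentials of this kind also govern the design of low-pass filters (Shen and Strang, 1999). Fix $-1<a<b<1$, and put $E=[-1,a]\cup[b,1]$ and $\Lambda=\Lambda(a,b)$. With principal square roots, the function

$$\mathcal G(z)=(z-b)^{1/2}(z-a)^{-1/2}(z-1)^{-1/2}(z+1)^{-1/2}$$

extends holomorphically to $\mathbb C\setminus E$ and is asymptotic to $1/z$ at infinity. On the interior of $E$, its boundary values from above and below are $-\mathrm i|\mathcal G|$ and $+\mathrm i|\mathcal G|$. By Cauchy's formula, $\mathcal G(z)=\int(z-t)^{-1}d\mu(t)$, where $d\mu=\pi^{-1}|\mathcal G(t)|\,dt$ is a probability measure on $E$. Define

$$u(z)=\int\log|z-t|\,d\mu(t)-\int\log|b-t|\,d\mu(t).$$

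The density of $\mu$ is in $L^{3/2}$, so $u$ is continuous on $\mathbb C$. It is harmonic off $E$, it equals $\log|z|+O(1)$ at infinity, and its horizontal derivative is $\operatorname{Re}\mathcal G$. Consequently

$$u=-\Lambda\ \text{ on }[-1,a],\qquad u=0\ \text{ on }[b,1],\qquad u'(t)=\sqrt{\frac{b-t}{(t-a)(1-t^2)}}\ \text{ on }(a,b).\tag{A.6}$$

**LEMMA A.5.** *If $\lambda_n\to\lambda\in(0,\infty)$ and $F,G$ are matched laws on $[-1,1]$, then $\limsup|\Delta_m(F,G)|\le D(\lambda)$.*

**Proof.** Fix $\ell\in(D(\lambda),2)$ and $a\in(-1,1-\ell)$, and put $b=a+\ell$. Then $\Lambda>\lambda$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\Lambda-\varepsilon\log3>\lambda$, and set

$$f(t)=(1-\varepsilon)u(t)+\varepsilon\log(2-t).$$

By (A.6), the maximum of $f$ on $[-1,a]$ is less than $-\lambda$, and its maximum on $[b,1]$ is $f(b)>0$. Since $f'(b-)<0$, we have $f>f(b)$ on some closed subinterval of $(a,b)$ of positive length.

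Let $d=\lfloor(1-\varepsilon)(k-1)/2\rfloor$, and let $t_i\in E$ be the $i/d$ quantile of $\mu$. Consider the polynomial

$$\Pi(t)=(2-t)^{\lfloor\varepsilon(k-1)\rfloor}\exp\Big\{-2d\int\log|b-v|\,d\mu(v)\Big\}\prod_{i=1}^d(t-t_i)^2 .$$

The empirical law of the $t_i$ converges weakly to $\mu$, so $k^{-1}\log\Pi\to f$ locally uniformly on $(a,b)$. Moreover, $k^{-1}\log\Pi\le f+o(1)$ uniformly on $[-1,1]$. To see this, replace $\log|t-t_i|$ by its maximum with $-M$, for which the convergence is uniform in $t$. Then let $M\to\infty$ and apply Dini's theorem.

It follows that $P(t)=\int_{-1}^t\Pi\big/\int_{-1}^1\Pi$ has degree at most $k$, increases from $0$ to $1$ on $[-1,1]$, and satisfies $P(b)\to1$ and $mP(a)\to0$. Since $F$ and $G$ are matched,

$$P(b)\bar F(b)\le\int P\,dF\le\int P\,dG+o(1/m)\le\bar G(a)+o(1/m).$$

Concavity and the Lipschitz property of $h$ give $h(\bar F(a+\ell))\le h(\bar G(a))+o(1)$. This holds for each $a$. By bounded convergence,

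$$\Delta_m(F,G)\le\ell+\int_{-1}^{1-\ell}\{h(\bar F(a+\ell))-h(\bar G(a))\}_+\,da=\ell+o(1).$$

Exchange $F$ and $G$, and let $\ell$ decrease to $D(\lambda)$. ∎

The same potential yields the least favorable laws.

**LEMMA A.6.** *Let $\ell=b-a$, $0<\varepsilon<1$, $t_0=b-\varepsilon\ell$ and $\rho(t)=1+|t-a|/\ell$. For every integer $K\ge2$ there is a signed measure $\nu$ on $E$ such that $\int P\,d\nu=P(t_0)$ for all polynomials of degree at most $K$, and*

$$\int_{[b,1]}\rho\,d|\nu|\le\theta,\qquad\int_E\rho\,d|\nu|\le\theta e^{K\Lambda},\qquad\text{where }\ \theta=C\exp\{-\tfrac23\varepsilon^{3/2}(K-1)\ell\}.$$

*The constant $C$ depends only on a positive lower bound for $(1-b)/\ell$.*

**Proof.** Let $I=[b,\min(b+\ell,1)]\subset E$, and let $v$ be the Green function of its complement with pole at infinity. Thus $v=\log|z+\sqrt{z^2-1}|\ge0$ in the affine coordinate $z$ that maps $I$ onto $[-1,1]$. On the real line, $e^v/\rho$ lies between two positive constants of the stated kind.

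Put $\omega=\exp\{(K-1)u+v\}$. If $P$ has degree at most $K$, then $\log(|P|/\omega)$ is subharmonic off $E$ and bounded above at infinity. The maximum principle gives

$$|P(t_0)|\le\omega(t_0)\max_E\,(|P|/\omega).$$

Apply the Hahn–Banach and Riesz theorems to the functional $P/\omega\mapsto P(t_0)$ on a subspace of $C(E)$. This gives a measure $\nu$ with the reproducing property and with $\int\omega\,d|\nu|\le\omega(t_0)$. The two bounds follow from (A.6), from $\rho(t_0)\le2$, and from

$$-u(t_0)\ge\int_{t_0}^b\sqrt{(b-t)/\ell}\;dt=\tfrac23\varepsilon^{3/2}\ell .\qquad∎$$

**Proof of Theorem 1.** By passing to subsequences, we may assume that $m$ is constant or tends to infinity, and that $\lambda_n\to\lambda\in[0,\infty]$. Put $D(\infty)=2$.

*Upper bounds.* For constant $m$, use Lemma A.1 and Lemma A.4(ii) with $\tau=0$. For $m\to\infty$ and $\lambda=0$, use Lemmas A.1 and A.4(i) and Proposition 2. For $0<\lambda<\infty$, use Lemmas A.1 and A.5. For $\lambda=\infty$, note that the error of (3) is at most $B/2$ whenever $\mathcal C_n$ contains the true pair.

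*Lower bounds.* Fix $\varepsilon\in(0,1)$ and put $K=\lceil(1+\varepsilon)k_n\rceil$. Let $\nu=\nu^+-\nu^-$ be the measure of Lemma A.6, for a pair $(a,b)$ chosen below. The total masses satisfy $\|\nu^+\|=1+\|\nu^-\|$. For $0<\alpha\le1/\|\nu^+\|$, define the probability laws

$$F=\alpha(\delta_{t_0}+\nu^-)+(1-\alpha\|\nu^+\|)\delta_a,\qquad G=\alpha\nu^++(1-\alpha\|\nu^+\|)\delta_a .$$

They have the same first $K$ moments. Let $W$ be independent of $X$, with law $F$ or $G$. Lemma A.2 and (A.4) give

$$R_n(m)\ge\{1-o(1)\}\,\tfrac B4\,|\Delta_m(F,G)|.\tag{A.7}$$

Suppose first that $m\to\infty$. If $\lambda>0$, take any fixed pair $(a,b)$ with $(1+\varepsilon)\Lambda(a,b)<\lambda$. If $\lambda=0$, take $b=-a=\ell/2$ with $\ell=2\lambda_n/\{\pi(1+2\varepsilon)\}$, and use (A.3). In both cases $K\Lambda\le\log m$ for large $n$, and $K\ell\to\infty$, so that $\theta\to0$. Choose $\alpha=1/(m\sqrt\theta)$. Then

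$$\alpha\int_E\rho\,d|\nu|\le\sqrt\theta,\qquad\alpha\int_{[b,1]}\rho\,d|\nu|\le\sqrt\theta/m,$$

and in particular $\alpha$ is admissible. Since $\bar F\ge\alpha$ on $[a,t_0)$ and $h(t)\le mt$,

$$\int_a^1h(\bar F)\ge(1-\varepsilon)\ell\,\big(1-e^{-q/\sqrt\theta}\big),\qquad\int_a^1h(\bar G)\le m\int(t-a)_+\,dG\le\ell\sqrt\theta .$$

By concavity, $h(\bar G)-h(\bar F)\le h(1)-\bar F\,h(1)\le1-\bar F$. Hence

$$\int_{-1}^a\{h(\bar G)-h(\bar F)\}\le\int(a-t)_+\,dF\le\ell\sqrt\theta .$$

Together these give $\Delta_m(F,G)\ge\{1-\varepsilon-o(1)\}\ell$. Insert this in (A.7), take the supremum over the permitted pairs when $\lambda>0$, and let $\varepsilon\to0$. By Proposition 2, this proves (ii). It also proves (i) for $m\to\infty$.

Suppose now that $m\ge2$ is constant. Take $\varepsilon=1/2$ and $b=-a=\ell/2$ with $\ell=A/K$, where the constant $A$ is so large that $\theta\le1/4$. By (A.3), $K\Lambda$ is bounded, so $\int\rho\,d|\nu|\le C$. Thus $F$ and $G$ put mass at most $C\alpha$ outside $\{a\}$, and $\int|t-a|\,d(F+G)\le C\alpha\ell$. Expand $h$ around $0$ on $[a,1]$ and around $1$ on $[-1,a)$. Since $F$ and $G$ have the same mean,

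$$\Delta_m(F,G)\ge\{h'(0)-h'(1)\}\int(t-a)_+\,d(F-G)-C\alpha^2\ell .$$

The integral is at least $\alpha\ell(1/2-\theta)\ge\alpha\ell/4$, and $h'(0)>h'(1)$. A small constant $\alpha$ therefore gives $\Delta_m(F,G)\ge c/k$. Now (A.7) completes the proof. ∎

**LEMMA A.7.** *If $F,G$ are laws on $[-1,1]$ and $F*\mathcal N_\tau$ and $G$ are matched, then $\limsup2k\tau^2\le1$.*

**Proof.** We may assume that $\tau^2\ge1/(2k)$. Let $H=F*\mathcal N_\tau$, and let $p_j$ be its orthonormal polynomials with positive leading coefficients. They satisfy a recurrence

$$wp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1}.$$

Comparison of leading coefficients gives $\int p_j'p_{j-1}\,dH=j/a_j$. For a polynomial $P$ of degree at most $j$, the Hermite expansion shows that

$$\mathbb EP'(w+\tau V)^2\le j\tau^{-2}\,\mathbb EP(w+\tau V)^2\qquad\text{for every }w .$$

Integrating with respect to $F$ gives $\int p_j'^2\,dH\le j/\tau^2$. By Cauchy–Schwarz, $a_j\ge\tau\sqrt j$.

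Put $d=\lfloor(k-1)/2\rfloor$, $r=\lfloor\sqrt d\rfloor$ and $P_\pm=(r+1)^{-1/2}\sum_{j=d-r}^d(\pm1)^jp_j$. Then $\int P_\pm^2\,dH=1$ and

$$\int w\,(P_+^2-P_-^2)\,dH=\frac4{r+1}\sum_{j=d-r+1}^da_j\ge\{2-o(1)\}\,\tau\sqrt{2k}.\tag{A.8}$$

We check that $P_\pm$ have size at most $C^k$. For either polynomial $P$, some $w_0\in[-1,1]$ satisfies $\mathbb EP(w_0+\tau V)^2\le1$. So $P$ is a combination of the polynomials $He_j((w-w_0)/\tau)/\sqrt{j!}$, $j\le d$, with coefficients at most one in absolute value. Since $He_j(z)=\mathbb E(z+\mathrm iV)^j$, each of these has size at most

$$\mathbb E(2/\tau+|V|)^j/\sqrt{j!}\le(4\sqrt k)^j/\sqrt{j!}\le4^ke^{k/2}.$$

We may therefore pass between $H$ and $G$ in the integrals above at negligible cost. Since $|w|\le1$ on the support of $G$, the left side of (A.8) is at most $\int(P_+^2+P_-^2)\,dG+o(1)=2+o(1)$. ∎

**Proof of Theorem 2.** Along subsequences on which $\lambda_n$ is bounded away from zero, (i) follows from Theorem 1 and the trivial upper bound $B$. Since $\bar e_m\asymp\sqrt{\log m}$, it remains to prove (ii). In that case $\lambda_n=o(\bar e_m/\sqrt k)$.

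Let $F,G,\tau$ be as in Lemma A.1. Lemma A.7 gives $\tau\le\{1+o(1)\}/\sqrt{2k}$. Lemma A.4(ii) then gives $\Delta_m(F*\mathcal N_\tau,G)=O(\lambda_n)$. By (A.1) and (A.2),

$$0\le\Delta_m(F*\mathcal N_\tau,F)\le\tau\bar e_m .$$

Hence $|\Delta_m(F,G)|\le\{1+o(1)\}\bar e_m/\sqrt{2k}$, which proves the upper bound.

For the lower bound we use Gauss quadrature, as Wu and Yang (2020) do. Put $d=\lceil(1+\varepsilon)k_n/2\rceil+1$ and $\tau=1/(2\sqrt d)$. Let $G$ be the $d$-point Gauss quadrature law of $\mathcal N_\tau$, which has the same first $2d-1$ moments. Its atoms are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\tau\sqrt j$, $1\le j<d$. They therefore lie in $[-1,1]$.

Let $s_0=2\sigma_0/B$ and take $W$ independent of $X$. Compare the model with $W\sim G$ and noise scale $s_0$ to the model with $W=0$ and noise scale $(s_0^2+\tau^2)^{1/2}$. Both are admissible for large $n$, and by Lemma A.2 the distance between their samples tends to zero. By Lemma A.4(ii) and (A.1),

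$$\Delta_m(G,\delta_0)=\Delta_m(G,\mathcal N_\tau)+\Delta_m(\mathcal N_\tau,\delta_0)=O(\lambda_n)+\tau\bar e_m .$$

Apply (A.4) and let $\varepsilon\to0$. ∎

**Proof of Theorem 3.** We return to the original units.

*Lower bound.* Let $Y$ be independent of $X$ with law $(1-1/m)\delta_0+\delta_{B/2}/m$. For the alternative, split the atom at $B/2$ equally between $B/2-t$ and $B/2+t$, where $0<t\le B/2$. This raises $\varphi_m(x)$ by

$$t\,\{2h(1/(2m))-h(1/m)\}\ge\frac t{4m^2}\min_{[0,1/m]}|h''|\ge\frac{q^2t}{8e}.$$

Let $f$ be the density of $\sigma V$. The two densities of $Z$ differ by $O(t/m)$ on $|z-B/2|\le t$, and by $m^{-1}\{\cosh(t/\sigma)-1\}f(z-B/2)$ elsewhere. Each is at least $f(z)/2\ge cf(z-B/2)$. Hence $\chi^2\le Ct^3/m^2$. Take $t=c\min\{1,(m^2/n)^{1/3}\}$ with $c$ small, and apply (A.4).

*Upper bound.* A constant estimator has risk at most $B/2$, so it suffices to attain $C(m^2/n)^{1/3}$. Let $S(y)=\mathbb P(X\le x,Y>y)$. For $0<s\le1$ and $a\ge0$, put

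$$\Psi_s(a)=sa+\mathbb E\{(Y-a)_+\mathbb 1(X\le x)\},\qquad\Phi(s)=\min_{a\ge0}\Psi_s(a)=\int_0^B\min\{S(y),s\}\,dy .$$

This is the variational formula of Rockafellar and Uryasev (2000). The function $\Psi_s$ is convex, its slopes are at most $s$, and its minimum is attained in $[0,B]$. By Fubini's theorem,

$$\varphi_m(x)=\int_0^B\{1-(1-S(y))^m\}\,dy=\int_0^1\Phi(s)\,m(m-1)(1-s)^{m-2}\,ds.\tag{A.9}$$

We construct an estimator with $\mathbb E|\widehat\Phi(s)-\Phi(s)|\le C(s/n)^{1/3}$ for every $s$. This suffices: $(m-1)(1-s)^{m-2}$ is a probability density with mean $1/m$, so by Jensen's inequality the use of $\widehat\Phi$ in (A.9) has risk at most $Cm(mn)^{-1/3}$.

For an interval $J\subset[0,2B]$, let $g_J(y)=|J|^{-1}\int_J(y-a)_+\,da$, so that $g_J''=\mathbb 1_J/|J|$. Integration by parts gives

$$\mathbb E\,(g_J-\sigma^2g_J'')(y+\sigma V)=g_J(y).$$

Since $Z$ has a bounded density and a bounded second moment, the variable $(g_J-\sigma^2g_J'')(Z)\,\mathbb 1(X\le x)$ has variance at most $C/|J|$. Thus $n'$ observations estimate the average of $\Psi_s$ over $J$ with mean absolute error at most $C(n'|J|)^{-1/2}$.

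We localize the minimum by successive comparisons, an idea used for convex functions in white noise by Cai, Chen, and Zhu (2024). If $(ns^2)^{-1/3}>B$, set $\widehat\Phi(s)=0$; the error is at most $sB\le(s/n)^{1/3}$. Otherwise put $L_j=B(3/4)^j$, and let $r$ be the largest integer with $L_r\ge(ns^2)^{-1/3}$. Take disjoint subsamples of sizes

$$n_j=\big\lfloor(n/8)(L_r/L_j)^{1/2}\big\rfloor,\qquad0\le j\le r .$$

These sizes sum to less than $n$, and each is at least $cn^{5/6}$ for large $n$.

Start from $I_0=[0,B]$. At step $j<r$, cut $I_j$ into quarters. Use the $j$th subsample to estimate the averages $A_2,A_3$ of $\Psi_s$ over the second and third quarters. Form $I_{j+1}$ by deleting the first quarter if $\widehat A_2\ge\widehat A_3$, and the last quarter otherwise. We claim that

$$\min_{I_{j+1}}\Psi_s-\min_{I_j}\Psi_s\le|\widehat A_2-A_2|+|\widehat A_3-A_3|.\tag{A.10}$$

Suppose the first quarter is deleted, and let $\beta$ be the right derivative of $\Psi_s$ at the right end of that quarter. If $\beta\le0$, the minimum does not change. If $\beta>0$, convexity shows that it increases by at most $\beta L_j/4\le A_3-A_2$, and (A.10) follows from $\widehat A_2\ge\widehat A_3$. The other case is symmetric.

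Finally, let $\widehat\Phi(s)$ be the estimate, from the last subsample, of the average of $\Psi_s$ over the interval of length $L_r$ immediately to the right of $I_r$. This average lies between $\Phi(s)$ and $\min_{I_r}\Psi_s+2sL_r$. Each interval is independent of the subsample used on it, so (A.10) gives

$$\mathbb E|\widehat\Phi(s)-\Phi(s)|\le2sL_r+C\sum_{j=0}^r(n_jL_j)^{-1/2}\le2sL_r+\frac C{\sqrt{nL_r}}\sum_{j=0}^r\Big(\frac{L_r}{L_j}\Big)^{1/4}\le C\Big(\frac sn\Big)^{1/3}.\qquad∎$$
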